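\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\De}{\Delta}
\newcommand{\hDe}{\widehat{\Delta}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HG}{H_{\mathrm{gr}}}
\newcommand{\Perr}{P_{\mathrm{err}}}

\title{A short proof of the GapE error bound\\ for semi-overlapping multi-bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a semi-overlapping multi-bandit, one trial gives feedback to several bandits, and the best arm of each must be found within a common budget.
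Antos, Millinghoffer and Antal bound the error probability of the GapE algorithm in this model by an induction over time that rests on an eight-case analysis.

We give a proof with neither the induction nor the case analysis.
It uses one elementary lemma, which says that gaps are stable under relative perturbations of the means.
It yields their general bound with all its constants and over its whole parameter range.
With a different tuning, it also improves the constant in the exponent from $1/41$ to $1/18$.

The last clause of their theorem asserts a further factor $r$ in the exponent when each trial serves at least $r$ bandits.
We show that this clause is false for every $r\ge2$, and we prove a corrected version.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Best arm identification} (BAI) is the task of finding, from a limited number of noisy trials, which of $K$ options has the largest mean \citep{ABM10}.
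In its \emph{multi-bandit} form, $M$ such tasks compete for one budget of $n$ trials.
The \emph{Gap-based Exploration} (GapE) algorithm of \citet{GGLB11} divides this budget by favoring arms that have a small estimated gap or few samples.

\paragraph{Shared evaluations}
When several tasks, clients or agents are evaluated jointly, each participant gets its own score from the same computation.
\citet{AMA25} model this by \emph{semi-overlapping multi-bandits} (SOMMABs) and apply it to \emph{sequential support network learning} (SSNL), where every participant looks for its most useful set of partners.
Their main theorem is an exponential error bound for GapE on SOMMABs.

\paragraph{The difficulty}
The estimated gap of an arm depends on other arms, so its accuracy depends on how often those were sampled.
The existing proofs control this through an inequality between the sample counts of every two arms, maintained by induction over the rounds.
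This raises the question:
\emph{can the estimated gaps be controlled in a single round, without reference to the past?}

In this paper we show that they can.
If $\beta$ is the largest index in a round, then by definition the exploration term of each arm is at most its estimated gap plus $\beta$.
This already gives all the information on sample counts that is needed.
We thus prove the theorem of \citet{AMA25} in a stronger form, except for its last clause, on overlap of order $r$.
That clause is false as stated, and we give both a counterexample and a replacement.

Organization of the paper:
Section~\ref{sec:related} reviews earlier proofs,
Sections~\ref{sec:setup} and~\ref{sec:algo} fix the model and the algorithm,
Section~\ref{sec:bounds} states and proves the bounds,
Section~\ref{sec:appl} applies them to SSNL,
and Sections~\ref{sec:disc} and~\ref{sec:future} conclude.
The Appendix contains the proof of the lemma and the counterexample.

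\section{Related work}\label{sec:related}

\paragraph{Analyses of GapE}
The inductive proof is due to \citet{GGLB11}.
\citet{AMA25} streamline it and improve its constants, and we know of no simpler analysis of GapE.
Their inductive step needs an upper and a lower bound on estimated gaps.
Each is proved in four cases, and one uses the induction hypothesis.
Their base step needs a further algebraic lemma.
Our Lemma~\ref{le:gap} replaces all of this.
We keep their concentration event and their closing count of pulls, including the saving on one term of the sum.
The event and the count go back to the analysis of UCB-E by \citet{ABM10}.

\paragraph{Other index policies}
Following the extremal value of an index and then counting pulls is a known strategy.
It is used for UGapE by \citet{GGL12}, and for thresholding bandits by \citet{LGC16} and \citet{ODGP21}.
These results do not cover GapE: UGapE has different sampling and recommendation rules, and a thresholding index depends on one arm only.
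\citet{BWV13} treat multi-bandits with a parameter-free elimination algorithm, at the cost of a logarithmic factor in the exponent.

\paragraph{Overlapping multi-bandits}
\citet{SBC19} study bandits that have arms in common, in the fixed-confidence setting.
Our group complexity, which pays for a shared trial only once, is in the spirit of their bounds.

\section{Multi-Bandit Problem Setup}\label{sec:setup}

There are $M$ bandits with $K\ge2$ arms each.
Arm $k$ of bandit $m$ gives i.i.d.\ rewards $X_{mk}(1),X_{mk}(2),\dots$ in $[0,b]$ with mean $\mu_{mk}$.
Every bandit $m$ has a unique best arm $k_m^*$.
We often write a single letter $x$ or $y$ for a pair $(m,k)$.
The gaps and the complexity are
\[
 \De_{mk}=\Bigl|\max_{j\ne k}\mu_{mj}-\mu_{mk}\Bigr|\in(0,b],
 \qquad H=\sum_x\frac{b^2}{\De_x^2}.
\]
Within a bandit, no arm has a smaller gap than the best arm.

\begin{definition}[\citealp{AMA25}]
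In a \emph{SOMMAB} the arms are partitioned into \emph{groups}, each with at most one arm from any bandit.
Pulling a group takes one round and reveals the next reward of each of its arms.
The SOMMAB is \emph{$r$-order} if all groups have size at least $r$.
\end{definition}

Singleton groups are allowed, and rewards revealed together may be dependent.
We denote the number of groups by $G$ and define the \emph{group complexity}
\[
 \HG=\sum_g\frac{b^2}{\De_g^2},\qquad\text{where }\De_g=\min_{x\in g}\De_x .
\]
Thus $2\le G\le MK$ and $G\le\HG\le H$.
Without overlap, $G=MK$ and $\HG=H$.

After round $t$, arm $x$ has $T_x(t)$ samples, with average $\hmu_x(t)$.
The common count of the arms in a group $g$ is $T_g(t)$.
After round $n$ the forecaster recommends an arm $J_m(n)$ for each bandit.
We bound
\[
 \ell(n):=\max_m\mathbb P\bigl(J_m(n)\ne k_m^*\bigr)
 \ \le\ \Perr(n):=\mathbb P\bigl(\exists m: J_m(n)\ne k_m^*\bigr).
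\]

\section{The GapE Algorithm}\label{sec:algo}

The estimated gaps are $\hDe_{mk}(t)=|\max_{j\ne k}\hmu_{mj}(t)-\hmu_{mk}(t)|$.
For a parameter $a>0$, the exploration terms are $R_x(t)=b\sqrt{a/T_x(t)}$.
Figure~\ref{fig:algo} gives GapE with $l$ initial pulls, the version studied by \citet{AMA25}.
Ties are broken arbitrarily.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Parameters:} $n$, $a$, $b$, $l$.\\[2pt]
\textbf{Initialize:} pull every group $l$ times.\\[2pt]
\textbf{For} $t=lG,\dots,n-1$: select an arm $I(t+1)$ that maximizes the index $R_x(t)-\hDe_x(t)$, and pull its group.\\[2pt]
\textbf{Return:} $J_m(n)\in\arg\max_k\hmu_{mk}(n)$ for every $m$.
\end{minipage}}
\caption{GapE on a SOMMAB.}
\label{fig:algo}
\end{figure}

\section{Error probability bounds}\label{sec:bounds}

We begin with what the main theorem of \citet{AMA25} asserts.
Put $\rho=\sqrt{\min(l/(l-1),2)}$, read as $\sqrt2$ for $l=1$, and
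\begin{equation}\label{eq:const}
 c=\frac1{2\sqrt{3\rho+\rho^2}+2\rho+1},\qquad
 Q_c=\frac{3(1+5c)(1+c)}4,\qquad
 a_r=\frac{rn-MK+1}{(1+2c)^2H-Q_c}.
\end{equation}
For $n\ge lMK$ there are two assertions.
\begin{itemize}
\item[(A)] On any SOMMAB, if $1\le l\le152$ and $0<a\le a_1$, then $\ell(n)\le\Perr(n)\le2MKn\,e^{-2ac^2}$.
In particular, for $a=a_1$ the first inequality of \eqref{eq:claim} holds with $r=1$, and so does the second if $l=152$.
\item[(B)] On any $r$-order SOMMAB, if $l=152$ and $a=a_r$, then
\begin{equation}\label{eq:claim}
 \ell(n)\le2MKn\exp\left(-\frac{2(rn-MK+1)}{(1/c+2)^2H-Q_c/c^2}\right)
 <2MKn\exp\left(-\frac{rn-MK+1}{41H-36}\right).
\end{equation}
\end{itemize}

We prove the following bound, in which $c$ is a free parameter.

\begin{theorem}\label{th:main}
Let $0<c\le1/4$ and $n\ge lG$. If GapE is run on a SOMMAB with
\[
 0<a\le\frac{n-G+1}{(1+2c)^2\HG-(1+4c)}
 \qquad\text{and}\qquad 1\le l\le(1+2c)^2a+1,
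\]
then $\ell(n)\le\Perr(n)\le2MKn\,e^{-2ac^2}$.
In particular, $l=1$, $c=1/4$ and the largest admissible $a$ give
\begin{equation}\label{eq:18}
 \ell(n)\le2MKn\exp\left(-\frac{n-G+1}{18\HG-16}\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{co:AB}
Assertion (A) holds. Assertion (B) holds whenever $r\HG\le H$, for example when the arms within each group have equal gaps.
\end{corollary}

Some extra condition in (B) is necessary, as we show in Appendix~\ref{app:false}:

\begin{proposition}\label{pr:false}
For every $r\ge2$ there is an $r$-order SOMMAB on which GapE with $l=152$ and $a=a_r$ has $\ell(n)$ larger than both bounds in \eqref{eq:claim} for all large $n$.
\end{proposition}

\begin{example}[Comparison]
Without overlap, \citet{GGLB11} obtain the bound $2MKn\,e^{-a/64}$ for $l=1$ and $a\le4(n-MK)/(9H)$.
On the same range Theorem~\ref{th:main} gives $2MKn\,e^{-a/8}$.
The constant $1/18$ in \eqref{eq:18} equals that of \citet{ABM10} for UCB-E on a single bandit.
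For $M=K=2$, $H=25$ and $n=20000$, the last bound in (A) is about $2.6\cdot10^{-4}$, while \eqref{eq:18} is below $2\cdot10^{-15}$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Dividing the rewards by $b$, we may take $b=1$.

\smallskip\noindent\textbf{Step 1.}
Let $\E$ be the event that, for every arm $x$ and every $1\le s\le n$, the average of the first $s$ rewards of $x$ differs from $\mu_x$ by less than $c\sqrt{a/s}$.
By Hoeffding's inequality each of these $MKn$ conditions fails with probability at most $2e^{-2ac^2}$.
So it suffices to show that GapE makes no error on $\E$.
From now on we work on $\E$, where $|\hmu_x(t)-\mu_x|<cR_x(t)$.

\smallskip\noindent\textbf{Step 2.}
We claim that for $lG\le t<n$, every arm $x$ and the selected arm $y=I(t+1)$ satisfy
\begin{equation}\label{eq:key}
 (1-2c)R_x(t)-\De_x\ \le\ (1+2c)R_y(t)-\De_y .
\end{equation}
We use the following fact about two vectors, proved in Appendix~\ref{app:lemma}.

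\begin{lemma}\label{le:gap}
Let $\mu,\hmu\in\mathbb R^K$ have gaps $\De_k$ and $\hDe_k$.
Let $0\le c\le1$, $\beta\in\mathbb R$ and $W_k=\hDe_k+\beta$.
If $|\hmu_k-\mu_k|\le cW_k$ for all $k$, then $|\hDe_k-\De_k|\le2cW_k$ for all $k$.
\end{lemma}

Fix $t$, let $\beta=\max_x(R_x-\hDe_x)$ be the largest index, and put $W_x=\hDe_x+\beta$.
Then $R_x\le W_x$ for all $x$, and $R_y=W_y$.
Hence the lemma applies in every bandit, and
\[
 \De_x+\beta\ge(1-2c)W_x\ge(1-2c)R_x,
 \qquad
 \De_y+\beta\le(1+2c)W_y=(1+2c)R_y .
\]
Eliminating $\beta$ gives \eqref{eq:key}.

\smallskip\noindent\textbf{Step 3.}
Suppose that some bandit $m$ recommends $j\ne k_m^*$.
Then $\hmu_{mj}(n)\ge\hmu_{mk_m^*}(n)$, so
\[
 \De_{mk_m^*}\le\De_{mj}<cR_{mj}(n)+cR_{mk_m^*}(n).
\]
Of these two arms, let $x$ be one with the larger exploration term, so that $\De_x<2cR_x(n)$.

Since $R_x$ is nonincreasing and $2c\le1-2c$, the left side of \eqref{eq:key} is positive for every $t$.
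So an arm $y$ is selected only while $T_y(t)<(1+2c)^2a/\De_y^2$.
Together with $l\le(1+2c)^2a+1$ and $\De_g\le1$, this gives
\[
 T_g(n)\le\frac{(1+2c)^2a}{\De_g^2}+1\qquad\text{for every group }g.
\]
For the group $g$ that contains $x$, the inequality $\De_g\le\De_x<2cR_x(n)$ gives the better bound
\[
 T_g(n)<\frac{4c^2a}{\De_g^2}\le\frac{(1+2c)^2a}{\De_g^2}-(1+4c)a .
\]
Summing over the groups, we reach the contradiction
\[
 n=\sum_gT_g(n)<\bigl((1+2c)^2\HG-(1+4c)\bigr)a+G-1\le n. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:AB}]
Take $c$ from \eqref{eq:const}, and set $r=1$ for (A).
In both assertions we then have $a\le a_r$, $rG\le MK$ and $r\HG\le H$.
Since $\rho>1$, we have $c<1/7$, and so $1+4c-Q_c=(1-5c)(1+3c)/4>0$.
Thus the numerator of $a_r$ is at most $r(n-G+1)$, and its denominator is at least $r\bigl((1+2c)^2\HG-(1+4c)\bigr)$.
This is the condition on $a$ in Theorem~\ref{th:main}.

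The bound $2MKn\,e^{-2ac^2}$ is trivial unless $2ac^2>\log(2MKn)\ge\log(8l)$.
In that case
\[
 (1+2c)^2a=(1/c+2)^2ac^2>40\log(8l)>l,
\]
because $\log(8l)/l$ is decreasing and $40\log1216>152$.
This is the condition on $l$.
So $\Perr(n)\le2MKn\,e^{-2ac^2}$, which for $a=a_r$ is the first bound in \eqref{eq:claim}.

For $l=152$ we have $1<\rho<1.01$, so $u=1/c$ lies in $(7,7.05)$.
Then $(u+2)^2<82$ and $Q_c/c^2=3(u+5)(u+1)/4>72$, which gives the second bound.
\end{proof}

\begin{remark}[Cost of the initialization]
The pseudo-code of \citet{AMA25} charges $lMK$ rounds for the initialization, although $lG$ suffice.
Assertion (A) also holds with that accounting.
In Step~3, sum over single arms $y$ instead of groups, and replace $T_g$ by $N_y$, defined as $l$ plus the number of times $y$ itself has been selected.
As $N_y\le T_y$ at all times and $\sum_yN_y(n)=n$, the same lines prove Theorem~\ref{th:main} with $MK$ and $H$ in place of $G$ and $\HG$.
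This is all that (A) needs.
\end{remark}

\section{Applications to sequential support network learning}\label{sec:appl}

In SSNL each participant is a bandit, and its candidate partner sets are its arms.
A group is a set of participants that are evaluated together.
Larger groups improve the exponent when their members have comparable gaps.

\begin{corollary}
Suppose that all groups have at least $r$ arms, and that $\De_x\le\kappa\De_g$ whenever $x\in g$.
For $n\ge G$, GapE with $l=1$ and $a=4r(n-G+1)/(9\kappa^2H)$ satisfies
\[
 \ell(n)\le2MKn\exp\left(-\frac{r(n-G+1)}{18\kappa^2H}\right).
\]
\end{corollary}

\begin{proof}
The arms of $g$ contribute at least $rb^2/(\kappa\De_g)^2$ to $H$, so $\HG\le\kappa^2H/r$.
Apply Theorem~\ref{th:main} with $c=1/4$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

Inequality \eqref{eq:key} is derived in each round from the selection rule alone.
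No invariant has to be initialized or preserved.
For this reason $\rho$, the quadratic equation behind $c$, and the limit $l\le152$ play no part in Theorem~\ref{th:main}.

The proof also locates the error behind (B).
The right side of \eqref{eq:key} concerns only the selected arm.
An easy arm that shares a group with a hard one can be sampled far more often than its own gap warrants.
The induction of \citet{AMA25} bounds the count of every arm in terms of its own gap, but its inductive step treats only the arm of largest index, although the counts of the whole group increase.
Counting by groups avoids this problem and establishes (A) under arbitrary overlap.
The gain that it guarantees is about $H/\HG$, which can be close to $1$ however large the groups are.

\section{Future Work}\label{sec:future}

\begin{itemize}
\item \textbf{Variances.} Lemma~\ref{le:gap} does not depend on the form of the exploration term, so it may also shorten the analysis of GapE-V \citep{GGLB11}.
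\item \textbf{Unknown complexity.} The tuning in \eqref{eq:18} requires $\HG$. We do not treat versions of GapE that estimate it while sampling.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{le:gap}}\label{app:lemma}

\begin{proof}
Number the arms so that $\hmu_1\ge\hmu_2\ge\dots\ge\hmu_K$.
Then $\hDe_1=\hmu_1-\hmu_2$, and $\hDe_i=\hmu_1-\hmu_i$ for $i\ge2$.
With $z^+=\max(z,0)$, this means that
\[
 W_i=W_1+(\hmu_2-\hmu_i)^+\qquad\text{for all }i.
\]
Fix $k$, and let $j$ be the smallest index other than $k$.
Then $j\le2$, so $W_j=W_1$ and $\hmu_j=\max_{i\ne k}\hmu_i\ge\hmu_2$.
Since $c\le1$, every $i\ne k$ satisfies
\[
 \mu_i\le\hmu_i+cW_i\le\max(\hmu_i,\hmu_2)+cW_1\le\hmu_j+cW_1 .
\]
Also $\mu_j\ge\hmu_j-cW_1$.
Hence $\max_{i\ne k}\mu_i$ is within $cW_1\le cW_k$ of $\max_{i\ne k}\hmu_i$.
As $\mu_k$ is within $cW_k$ of $\hmu_k$, the triangle inequality gives $|\hDe_k-\De_k|\le2cW_k$.
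\end{proof}

\section{Proof of Proposition~\ref{pr:false}}\label{app:false}

This appendix is not used in the proof of any upper bound.
In the example, $a_r$ is so large that GapE spends almost all of its budget on easy arms.

\begin{proof}
Let $b=1$, $M=r$, $p=10^{-6}$ and $K=8p^{-4}$.
The groups are $g_k=\{(m,k):1\le m\le r\}$ for $k=1,\dots,K$.
The rewards are as follows.
\begin{itemize}
\item Arm $(1,1)$ pays $1$ with probability $p$ and $(1-p)/2$ otherwise, so its mean is $(1+p^2)/2$.
\item Arm $(1,2)$ always pays $1/2$, and the arms $(1,k)$ with $k\ge3$ always pay $0.3$.
\item In each bandit $m\ge2$, arm $1$ always pays $1$ and the others always pay $0$.
\end{itemize}
Thus $k_1^*=1$, and
\[
 K\le H\le8p^{-4}+25(K-2)+(r-1)K\le(r+25)K .
\]
The parameter $a=a_r$ grows linearly in $n$. Since $c<1/7$ and $r/(r+25)\ge2/27$,
\[
 \lim_{n\to\infty}\frac{(K-2)a}{n}\ \ge\ \frac{49}{81}\cdot\frac2{27}\cdot\frac{K-2}{K}\ >\ 0.0448\ >\ 0.21^2 .
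\]
Take $n$ so large that $(K-2)a/n>0.21^2$ and that $N=\lfloor10^4a\rfloor+1$ exceeds $lMK$.
In every run some $k\ge3$ has $T_{1k}(n)\le n/(K-2)$, and therefore $R_{1k}(t)>0.21$ throughout.

Let $F$ be the event that the first $N$ rewards of arm $(1,1)$ all equal $(1-p)/2$.
Suppose that on $F$ the group $g_1$ is pulled for the $(N+1)$st time, in round $t+1$.
Then $\hmu_{11}(t)<1/2$, so $\hDe_{1k}(t)=0.2$ and the index of $(1,k)$ exceeds $0.01$.
But every arm of $g_1$ has index at most $\sqrt{a/N}<0.01$, which contradicts the selection rule.
So on $F$ we have $T_{11}(n)\le N$, and GapE returns $J_1(n)=2$.
Using $1-p\ge e^{-2p}$,
\[
 \ell(n)\ge\mathbb P(F)=(1-p)^N\ge\tfrac12e^{-a/50}.
\]

On the other hand, $c>1/9$, $Q_c<2$ and $H\ge K$ give $(1+2c)^2H-Q_c\ge H$, so $a\le(rn-MK+1)/H$.
Both bounds in \eqref{eq:claim} are therefore at most $2MKn\,e^{-a/41}$.
This is less than $\frac12e^{-a/50}$ for all large $n$.
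\end{proof}

\begin{remark}[Other tunings]
For large $r$, no other choice of $a$ or $l$ saves \eqref{eq:claim}.
Use the same construction with $K=2$ and $p=1/100$.
Then $H=8\cdot10^8+2(r-1)$, so $r/(41H)>1/90$ once $r$ is large.
GapE errs whenever arm $(1,1)$ never pays $1$.
Hence $\ell(n)\ge0.99^n\ge e^{-n/99}$, which exceeds the bounds in \eqref{eq:claim} for large $n$.
\end{remark}

\end{document}
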